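# Understanding Lookahead Dynamics Through a Rotating Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Sanyal and Chavdarova for the *High-Resolution Differential Equation* (HRDE) of Lookahead on bilinear games. Shifting each eigenvalue parallel to the imaginary axis makes the constant term of its characteristic quadratic real. The sum and the product of the two roots then decide stability, with no Laplace transform or Routh–Hurwitz test. For every step size, the dynamics converge if and only if the averaging weight $\alpha$ and the number of inner steps $k$ satisfy $\alpha<(k-1)/k$. The original theorem omits this condition, which its authors derive separately, and is false without it. We also give a direct proof of their trajectory formulas, in corrected form.

## 1. Introduction

Many learning problems, adversarial training among them, ask for a saddle point of a two-player game. The vector field of such a game can rotate about the equilibrium, and on bilinear games this makes Gradient Descent (GD) spiral outward. Lookahead [4, 12] counters the rotation by running $k$ steps of GD and keeping only a fraction $\alpha$ of the resulting displacement.

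Sanyal and Chavdarova [8] model Lookahead by a second-order HRDE. Their Theorem 1 asserts that this equation converges on bilinear games for every step size $\gamma$. Their argument passes through a block determinant, a Hurwitz array with complex coefficients and a quadratic form, and it stops at an inequality that is left unverified. A second argument takes Laplace transforms, eliminates one player, and applies the Routh–Hurwitz test to a quartic. It yields the condition $\alpha<(k-1)/k$.

Our starting point is that *(i)* to leading order, each mode of the HRDE rotates at a known speed, and *(ii)* removing a rotation does not change any growth rate. This suggests the question:

> *Can stability be read off directly in the frame that rotates with the players?*

**Contributions.**

- We prove the convergence theorem and the sharpness of its condition together, from the sum and product of the roots of one quadratic (§3). The proof covers every parameter choice for which the theorem is true.
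- We derive the trajectory formulas of [8, Theorem 2] from an integrating factor. The same step gives a closed form with no convolution (§4).

**Related works.** Chavdarova, Jordan and Zampetakis [3] introduced the Lookahead HRDEs for $k=2,3$ and studied them with the complex Routh–Hurwitz criterion. Li and Yang [7] applied that method to a variant of extragradient. In discrete time, Ha and Kim [6] gave a spectral analysis of Lookahead. Sanyal et al. [9] show by Taylor expansion that $\alpha<1-1/k$ suffices for the discrete method with small steps. Their continuous-time analysis again uses Laplace transforms and poles.

The ingredients of our proof are classical. Reducing to the eigenvalues of the game's Jacobian is standard; see, for example, [1, 11]. Rotating frames come from mechanics, where damped gyroscopic systems are well understood (see [2]). The fact that $r$ and $1/r$ lie on the same side of the imaginary axis also underlies the continued-fraction stability tests of Wall [10] and Frank [5]. Our contribution is the observation that, for this HRDE, one shift makes a stability test unnecessary. The proofs use no result from the works cited.

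## 2. Preliminaries

Vectors and matrices are bold, $i=\sqrt{-1}$, and $(g*f)(t)=\int_0^t g(t-\tau)f(\tau)\,d\tau$.

**Problem.** For a real invertible square matrix $\mathbf A$, consider

$$\min_{\mathbf x}\max_{\mathbf y}\ \mathbf x^\top\mathbf A\mathbf y. \tag{BG}$$

This includes the positive definite matrices of [8]. With $\mathbf z=(\mathbf x,\mathbf y)$, the operator of the game is

$$F(\mathbf z)=\mathbf J\mathbf z,\qquad \mathbf J=\begin{bmatrix}\mathbf 0&\mathbf A\\-\mathbf A^\top&\mathbf 0\end{bmatrix},$$

and the only equilibrium is $\mathbf 0$. Since $\mathbf J$ is real, skew-symmetric and invertible, its eigenvalues have the form $i\sigma$ with $\sigma$ real and nonzero.

**Optimization methods.** A GD step of size $\gamma>0$ maps $\mathbf z$ to $\mathbf z-\gamma F(\mathbf z)$. Let $\tilde{\mathbf z}_{n+k}$ be the result of $k\ge1$ such steps from $\mathbf z_n$. Lookahead sets

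$$\mathbf z_{n+1}=\mathbf z_n+\alpha(\tilde{\mathbf z}_{n+k}-\mathbf z_n),\qquad \alpha\in(0,1]. \tag{LA}$$

We exclude $\alpha=0$, for which the iterates never move.

**Linear system stability.** All solutions of $\dot{\boldsymbol\xi}=\mathbf C\boldsymbol\xi$ tend to zero exactly when the spectrum $\mathrm{Sp}(\mathbf C)$ lies in the open left half-plane. The convergence is then exponential.

## 3. The $\mathcal O(\gamma)$-HRDE of Lookahead & Sharp Convergence on BG

Write

$$a=k\alpha,\qquad b=k(k-1)\alpha .$$

On (BG), the equation studied in [8] is

$$\ddot{\mathbf z}=-\frac2\gamma\dot{\mathbf z}-\frac{2a}\gamma\mathbf J\mathbf z+b\,\mathbf J^2\mathbf z. \tag{LA-HRDE}$$

In the variables $(\mathbf z,\dot{\mathbf z})$, its matrix, called $\mathbf C_{LAk-GDA}$ in [8], is

$$\mathbf C=\begin{bmatrix}\mathbf 0&\mathbf I\\ \mathbf D&-\frac2\gamma\mathbf I\end{bmatrix},\qquad \mathbf D=-\frac{2a}\gamma\mathbf J+b\,\mathbf J^2 .$$

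**Theorem 1 (Convergence on bilinear games).** *For every $\gamma>0$, the number $\max_{s\in\mathrm{Sp}(\mathbf C)}\Re(s)$ has the same sign (negative, zero or positive) as $\alpha-\frac{k-1}{k}$. Hence all solutions of (LA-HRDE) converge to the equilibrium if and only if*

$$\alpha<\frac{k-1}{k}, \tag{BG-Cond}$$

*and in that case they converge exponentially.*

Appendix A contains the proof.

**Interpretation.** The matrix $e^{-at\mathbf J}$ is orthogonal, and substituting $\mathbf z=e^{-at\mathbf J}\mathbf q$ turns (LA-HRDE) into

$$\ddot{\mathbf q}+\Big(\frac2\gamma\mathbf I-2a\mathbf J\Big)\dot{\mathbf q}+(b-a^2)\,\mathbf J^\top\mathbf J\,\mathbf q=\mathbf 0 .$$

This is a damped spring with a Coriolis force. Its stiffness is proportional to the inward pull $b$ of Lookahead minus the centrifugal term $a^2$, and (BG-Cond) says that the difference is positive. The step size enters only through the friction, which explains why the threshold does not depend on it. On eigenvalues, the substitution is the shift used in the proof.

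**The condition cannot be dropped.** Theorem 1 of [8] is printed without (BG-Cond). Take $\mathbf A=1$, $k=2$ and $\alpha=\frac12$, so that $a=b=1$. The curve $\mathbf z(t)=(\cos t,\sin t)$ satisfies $\dot{\mathbf z}=-\mathbf J\mathbf z$ and $\ddot{\mathbf z}=\mathbf J^2\mathbf z$. It therefore solves (LA-HRDE) for every $\gamma$, and it does not converge.

## 4. Lookahead for BG: Trajectories in Closed Form

Now let $\mathbf A=\mathbf U\,\mathrm{diag}(\lambda_j)\,\mathbf U^\top$ with $\mathbf U$ orthogonal, as in [8]. Let $x_j$ and $y_j$ be the coordinates of $\mathbf U^\top\mathbf x$ and $\mathbf U^\top\mathbf y$. For $\omega\in\mathbb C$ and a scalar function $u$, define

$$g_\omega(t)=e^{-t/\gamma}\,\frac{\sinh\omega t}{\omega},\qquad h_\omega[u](t)=e^{-t/\gamma}\cosh(\omega t)\,u(0)+g_\omega(t)\Big(\dot u(0)+\frac{u(0)}\gamma\Big),$$

where $\sinh(\omega t)/\omega$ means $t$ if $\omega=0$. Both functions depend on $\omega$ only through $\omega^2$.

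**Theorem 2 (Solution trajectories).** *Let $\omega_j^2=\gamma^{-2}-b\lambda_j^2$. Every solution of (LA-HRDE) satisfies*

$$x_j=h_{\omega_j}[x_j]-\frac{2a\lambda_j}\gamma\,g_{\omega_j}*y_j,\qquad y_j=h_{\omega_j}[y_j]+\frac{2a\lambda_j}\gamma\,g_{\omega_j}*x_j. \tag{Sol}$$

*Moreover, with $\nu_j^2=\omega_j^2+2ia\lambda_j/\gamma$,*

$$x_j+iy_j=h_{\nu_j}[x_j+iy_j]. \tag{C-Sol}$$

Appendix B contains the proof.

**Interpretation.** In (Sol), each player responds to the opponent's past trajectory. The right-hand side of (C-Sol) involves only initial data, so its real and imaginary parts give both trajectories explicitly.

The formulas (Sol) are those of [8, Theorem 2] with three corrections:

- $\omega_j$ contains $\lambda_j^2$ in place of $\lambda_j$.
- The convolution carries a factor $\lambda_j$.
- The initial-value term is a vector expanded in the eigenbasis, where [8] prints a matrix.

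The first two are forced by comparing second derivatives at $t=0$ with (LA-HRDE). They make no difference when $\mathbf A=\mathbf I$.

## 5. Discussion

On bilinear games, the stability of Lookahead's HRDE is decided by the sign of the single number $b-a^2$, which the rotating frame exposes. Appendix A.2 applies the same proof to singular games and to other methods. These results concern the continuous-time model; the discrete algorithm also needs a bound on the step size [9]. We do not treat the conditions in [8] for games with a potential part or for the $\mathcal O(\gamma^2)$-HRDE.

## Appendix A. Convergence Analysis in the Rotating Frame

### A.1. Proof of Theorem 1

The equation $\mathbf C(\mathbf u,\mathbf v)=s(\mathbf u,\mathbf v)$ says that $\mathbf v=s\mathbf u$ and $\mathbf D\mathbf u=(s^2+\frac2\gamma s)\mathbf u$. Since $\mathbf D$ is a polynomial in $\mathbf J$, its eigenvalues are $-\frac{2a}\gamma i\sigma-b\sigma^2$ for $i\sigma\in\mathrm{Sp}(\mathbf J)$. So the eigenvalues of $\mathbf C$ are exactly the roots of the quadratics

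$$s^2+\frac2\gamma(s+ia\sigma)+b\sigma^2=0,\qquad i\sigma\in\mathrm{Sp}(\mathbf J).$$

Fix $\sigma$ and put $r=s+ia\sigma$, which has the same real part as $s$. The quadratic becomes

$$r^2+\Big(\frac2\gamma-2ia\sigma\Big)r+(b-a^2)\sigma^2=0 .$$

The sum of its roots has real part $-2/\gamma$, so one root $r_1$ has $\Re(r_1)<0$. Then $\Re(1/r_1)=\Re(r_1)/|r_1|^2<0$ as well. From the product of the roots, the other root is

$$r_2=(b-a^2)\,\sigma^2\cdot\frac1{r_1}.$$

As $\sigma^2>0$, the real part of $r_2$ has the sign of

$$a^2-b=k^2\alpha\Big(\alpha-\frac{k-1}k\Big).$$

Thus $\max\{\Re(r_1),\Re(r_2)\}$ has the sign of $\alpha-\frac{k-1}k$ for every $\sigma$, which proves the theorem. $\qquad\blacksquare$

### A.2. Two Extensions

**Singular or rectangular $\mathbf A$.** The equilibria now form the subspace $\ker\mathbf J$. Let $\mathbf P$ be the orthogonal projection onto it. By skew-symmetry, $\mathbf J$ preserves $(\ker\mathbf J)^\perp$ and is invertible and skew-symmetric there, so the proof above applies on that subspace. On $\ker\mathbf J$, the equation is $\ddot{\mathbf z}=-\frac2\gamma\dot{\mathbf z}$. Under (BG-Cond), every solution therefore converges to the equilibrium $\mathbf P\big(\mathbf z(0)+\frac\gamma2\dot{\mathbf z}(0)\big)$.

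**Other methods.** For invertible $\mathbf A$ and arbitrary real $a,b$, the proof shows that (LA-HRDE) converges if and only if $b>a^2$. Three HRDEs from [3, 7] have this form.

- GD has $(a,b)=(1,0)$ and diverges.
- Extragradient has $(a,b)=(1,2)$ and converges.
- Extragradient with a separate prediction step $\eta$ has $(a,b)=(1,2\eta/\gamma)$. It converges if and only if $\eta>\gamma/2$, which sharpens the sufficient condition $\eta>2\gamma$ of [7, Theorem 3.4].

## Appendix B. Trajectories Through an Integrating Factor

**Proof of Theorem 2.** Let $L=\frac{d}{dt}+\frac1\gamma$. For symmetric $\mathbf A$, we have $\mathbf J\mathbf z=(\mathbf A\mathbf y,-\mathbf A\mathbf x)$ and $\mathbf J^2\mathbf z=-(\mathbf A^2\mathbf x,\mathbf A^2\mathbf y)$. In the eigenbasis of $\mathbf A$, (LA-HRDE) therefore reads

$$(L^2-\omega_j^2)\,x_j=-\frac{2a\lambda_j}\gamma\,y_j,\qquad (L^2-\omega_j^2)\,y_j=\frac{2a\lambda_j}\gamma\,x_j .$$

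Adding $i$ times the second equation to the first gives $(L^2-\nu_j^2)(x_j+iy_j)=0$.

All three equations have the form $(L^2-\omega^2)u=f$. The function $v=e^{t/\gamma}u$ then satisfies $\ddot v-\omega^2v=e^{t/\gamma}f$, with $v(0)=u(0)$ and $\dot v(0)=\dot u(0)+u(0)/\gamma$. Hence

$$v(t)=\cosh(\omega t)\,v(0)+\frac{\sinh\omega t}\omega\,\dot v(0)+\int_0^t\frac{\sinh\omega(t-\tau)}\omega\,e^{\tau/\gamma}f(\tau)\,d\tau,$$

because differentiating twice shows that the right-hand side solves the same linear initial value problem. Multiplying by $e^{-t/\gamma}$ gives $u=h_\omega[u]+g_\omega*f$. Applied to the three equations, this is (Sol) and (C-Sol). $\qquad\blacksquare$
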